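# Sharp Convergence Rates for Average Consensus with Time-Varying Metropolis Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study distributed averaging with Metropolis weights on $n$ nodes whose undirected links change arbitrarily with time. We show that over any time interval the squared deviation from the average is multiplied by at most $1-h/(5760n)$. Here $h$ is the matching expansion of the union of the graphs in the interval, which equals its vertex expansion up to a constant factor. The length of the interval, the order of the links and the node degrees play no role. Thus $O((n/h)\log(1/\epsilon))$ intervals of expansion at least $h>0$ give relative accuracy $\epsilon$, and this order is optimal in the worst case. When the individual graphs have bounded degree and the unions satisfy a power-law isoperimetric inequality, we also bound the initial phase of the iteration independently of $n$, with the best possible exponent.

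*Key words:* Average consensus; Metropolis weights; Time-varying graphs; Vertex expansion.

## 1 Introduction

Let $\mathcal N=\{1,\dots,n\}$, $n\ge2$, be a set of nodes holding real numbers $x_i(0)$, whose mean $\bar x$ every node wants to learn. At time $t=0,1,2,\dots$ the nodes communicate along the edges of an undirected graph $(\mathcal N,\mathcal E(t))$ and perform the update
$$x(t+1)=W(t)x(t),\tag{1}$$
where $W(t)$ is the Metropolis matrix of that graph (see §2). Xiao, Boyd and Lall [13,14] proved that $x(t)\to\bar x\mathbf 1$ whenever the edges that are active infinitely often form a connected graph; see also [6]. This hypothesis allows arbitrarily long waits, so progress has to be counted in *rounds*, meaning time intervals of any length. We ask how much progress a round must make, given only the union of its graphs.

The closest earlier result is due to Nedić, Olshevsky, Ozdaglar and Tsitsiklis [7, Lemma 5]. For doubly stochastic matrices with positive diagonals and nonzero entries at least $\eta$, a round with connected union multiplies the squared error by at most $1-\eta/(2n^2)$. For Metropolis weights this gives $O(n^3\log(1/\epsilon))$ rounds. The same paper obtains a quadratic bound for a different, data-dependent rule, and Tao and Yang [12] obtain one for exact averaging over subsets. These bounds do not improve when the union is better connected.

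Other results restrict the graph sequence. A quadratic bound for lazy Metropolis weights on a fixed connected graph is given in [10], using [8]. Charron-Bost [1] proved the rate $1-1/(4n^2)$ for Metropolis weights when every individual graph is connected. Sauerwald and Zanetti [11] studied lazy random walks with a common stationary distribution. They bound the mixing time through the spectral gap of the average matrix over a window, with a loss that grows with the window length. They also give isoperimetric bounds when each individual graph expands.

In this note we determine the worst-case rate in terms of the expansion $h$ of the unions: the number of rounds is of order $(n/h)\log(1/\epsilon)$ (Theorems 1 and 3). This is at most quadratic in $n$ for connected unions, and linear for expanders. Theorem 2 adds a bound independent of $n$, under degree and isoperimetric assumptions. To our knowledge, no subquadratic bound was known for this iteration with rounds of unrestricted length.

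## 2 Metropolis weights and matching expansion

Let $d_i(t)$ be the degree of node $i$ at time $t$. The Metropolis matrix of [13] has
$$W_{ij}(t)=\frac1{1+\max\{d_i(t),d_j(t)\}},\qquad \{i,j\}\in\mathcal E(t).\tag{2}$$
Its other off-diagonal entries are zero, and its diagonal makes each row sum to one. We write $\Phi(t)=W(t-1)\cdots W(0)$ and use $\|\cdot\|$ for the Euclidean norm.

Call a matrix $W$ *admissible* if it is symmetric and stochastic, and $W_{ij}\le W_{ii}$ for all $i,j$. Metropolis matrices are admissible, because $W_{ii}\ge1/(1+d_i)$.

For a graph $\mathcal G$ on $\mathcal N$ and a set $S\subset\mathcal N$, let $\nu_{\mathcal G}(S)$ be the largest number of pairwise disjoint edges joining $S$ to its complement. The *matching expansion* of $\mathcal G$ is
$$h(\mathcal G)=\min_{0<|S|\le n/2}\ \nu_{\mathcal G}(S)/|S|.$$
Olesker-Taylor and Zanetti introduced this quantity under the name matching conductance. They showed that it is within universal constant factors of the vertex expansion [9, Proposition 2.2].

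Adding edges cannot decrease $h$, and $2/n\le h\le1$ for every connected graph. If $\mathcal G$ is $q$-vertex-connected, then
$$\nu_{\mathcal G}(S)\ge\min\{q,|S|\}\qquad\text{for }|S|\le n/2.\tag{3}$$
Indeed, by König's theorem some $\nu_{\mathcal G}(S)$ nodes meet all edges of the cut. If there are fewer than $|S|$ of them, deleting them disconnects the graph.

## 3 Convergence

Fix any integers $0=t_0<t_1<t_2<\cdots$. Round $l$ consists of the times $t_{l-1}\le t<t_l$, and $\mathcal G_l$ denotes the union of the communication graphs in that round.

**Theorem 1** *For every sequence of undirected graphs, every $x(0)\in\mathbf R^n$ and every $t\ge t_k$, the iteration (1) with weights (2) satisfies*
$$\|x(t)-\bar x\mathbf 1\|^2\le\prod_{l=1}^k\Big(1-\frac{h(\mathcal G_l)}{5760\,n}\Big)\,\|x(0)-\bar x\mathbf 1\|^2.\tag{4}$$

Some consequences follow.

- Suppose the graph $\mathcal G_\infty$ of edges that are active infinitely often is connected. The rounds can then be chosen so that each $\mathcal G_l$ contains $\mathcal G_\infty$. So (4) implies the theorem of [13], with an explicit rate per round under the same hypothesis.
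- If $h(\mathcal G_l)\ge h>0$ for all $l$, the relative error is at most $\epsilon$ once $k\ge11520(n/h)\log(1/\epsilon)$. The table gives examples.

| Each union $\mathcal G_l$ | Rounds to halve the error |
|---|---|
| is connected | $O(n^2)$ |
| is $q$-vertex-connected | $O(n^2/q)$ |
| contains a spanning $d$-dimensional grid with equal sides, $d$ fixed | $O(n^{1+1/d})$ |
| contains a spanning vertex expander | $O(n)$ |

As in [7], the proof considers the cuts obtained by thresholding the values at the start of a round. The argument of [7] uses the first time each cut is crossed. We must also count later crossings, and by then the endpoints may have moved to nearly equal values. We therefore need to bound the number of different nodes that can come close to a given level. The tool for this is developed in §3.1, and Theorem 1 is proved in §3.2.

### 3.1 A maximal inequality for products of admissible matrices

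Inequalities between vectors, and the positive part $(\cdot)_+$, are taken componentwise. For $w\ge0$ define
$$P(w)=\sum_{i,j}\min\{w_i,w_j\}=\int_0^\infty|\{i: w_i>a\}|^2\,da.$$
Equivalently, $P(w)=n\mathbf 1^Tw-\sum_{i<j}|w_i-w_j|$. The last sum is a known potential for pairwise averaging; see [2,5].

**Lemma 1** *If $W$ is admissible and $w\ge0$, then $P(Ww)-P(w)\ge\mathbf 1^T(Ww-w)_+$.*

**Proof.** First let $w$ be the indicator vector $\mathbf 1_S$ of a set $S$. Put $v=Ww$ and $\varepsilon_i=\min\{v_i,1-v_i\}$. Since $P(w)=|S|^2=\sum_{i,j}v_iv_j$,
$$P(v)-P(w)=\sum_{i,j}\min\{v_i,v_j\}\big(1-\max\{v_i,v_j\}\big).$$
Split the nodes into two classes according to whether $v_i\le1/2$. All terms in the sum are nonnegative. A term with $i,j$ in the same class is at least $\frac12\min\{\varepsilon_i,\varepsilon_j\}$.

The set $A_a=\{i:\varepsilon_i>a\}$ contains at least $|A_a|^2/2$ ordered pairs from the same class. Hence
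$$P(v)-P(w)\ge\int_0^\infty\frac{|A_a|^2}4\,da\ge\int_0^\infty|A_a\cap S|\,|A_a\setminus S|\,da=\sum_{i\in S,\,j\notin S}\min\{\varepsilon_i,\varepsilon_j\}.$$
For $i\in S$ and $j\notin S$ we have $v_i\ge W_{ii}\ge W_{ij}$ and $1-v_i\ge W_{ij}$. Thus $\varepsilon_i\ge W_{ij}$, and likewise $\varepsilon_j\ge W_{ij}$. The last sum is therefore at least $\sum_{i\in S,j\notin S}W_{ij}=\mathbf 1^T(v-w)_+$.

A general $w\ge0$ can be written as $\sum_kc_k\mathbf 1_{S_k}$ with $c_k>0$ and nested sets $S_k$. The integral formula gives $P(w)=\sum_kc_kP(\mathbf 1_{S_k})$. Superadditivity of the minimum gives $P(Ww)\ge\sum_kc_kP(W\mathbf 1_{S_k})$. The claim follows because the positive part is subadditive. ∎

**Lemma 2** *Let $w(0),\dots,w(T)$ be nonnegative vectors, each with at most $K$ nonzero entries. Suppose that $w(t+1)\le W(t)w(t)+e(t)$, with $W(t)$ admissible and $e(t)\ge0$. Then*
$$\sum_i\max_{0\le t\le T}w_i(t)\le4K\Big(\mathbf 1^Tw(0)+\sum_{t<T}\mathbf 1^Te(t)\Big).$$

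**Proof.** We may assume $K\ge1$. Put $\Psi(w)=4K\mathbf 1^Tw-P(w)$. Consider nonnegative vectors supported in a fixed set of at most $2K$ nodes. Raising one coordinate in this set by $\delta$ raises $P$ by an amount between $\delta$ and $(4K-1)\delta$. It therefore raises $\Psi$ by an amount between $0$ and $(4K-1)\delta$. In particular,
$$0\le\Psi(w(t))\le(4K-1)\mathbf 1^Tw(t).$$

Fix $t$, and let $A$ be the union of the supports of $w(t)$ and $w(t+1)$. Form $W'$ from $W(t)$ by moving every entry between $A$ and its complement to the diagonal of its row. Then $W'$ is admissible. The vector $v=W'w(t)$ is supported in $A$ and is at least $W(t)w(t)$ on $A$. Hence $w(t+1)\le v+e'$, where $e'$ is $e(t)$ restricted to $A$.

The monotonicity just noted and Lemma 1 give
$$\Psi(w(t+1))\le\Psi(v)+(4K-1)\mathbf 1^Te(t),\qquad \Psi(v)\le\Psi(w(t))-\mathbf 1^T(v-w(t))_+.$$
Consequently
$$\mathbf 1^T(w(t+1)-w(t))_+\le\mathbf 1^T(v-w(t))_++\mathbf 1^Te(t)\le\Psi(w(t))-\Psi(w(t+1))+4K\mathbf 1^Te(t).$$
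Now sum over $t$, and note that $\max_tw_i(t)$ is at most $w_i(0)$ plus the sum of the positive increments of $w_i$. ∎

### 3.2 Proof of Theorem 1

For a finite list $\xi$ of real numbers, define
$$\mu_\xi(y,r)=|\{j:|\xi_j-y|\le r\}|,\qquad s_\xi(y)=\inf_{r>0}\frac r{\mu_\xi(y,r)},$$
with $r/0=\infty$. The function $s_\xi$ measures the spacing of the list near $y$. It equals $\min_kr_k/k$, where $r_k$ is the $k$th smallest of the distances $|\xi_j-y|$. So it is continuous, and positive when $y$ is not in the list.

We need three more lemmas. The first is a form of the Hardy–Littlewood weak-type inequality [4], with its usual covering proof.

**Lemma 3** *If $\xi$ has $N$ entries and $a\le b$, then $\int_a^bs_\xi(y)\,dy\ge(b-a)^2/(8N)$.*

**Proof.** Each point of $\{s_\xi<\lambda\}$ lies in an open interval whose length is less than $2\lambda$ times the number of entries it contains. Any compact subset has a minimal finite cover by such intervals, and no point lies in three intervals of a minimal cover. Thus $\{s_\xi<\lambda\}$ has measure at most $4\lambda N$. The integral is therefore at least $\int_0^\infty(b-a-4\lambda N)_+\,d\lambda=(b-a)^2/(8N)$. ∎

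The second lemma concerns a single step, and handles the small weights at nodes of large degree. Given a graph with Metropolis matrix $W$ and a vector $x$, let $g_i$ be the largest value of $|x_i-x_j|$ over neighbors $j$ of $i$. Set $g_i=0$ if $i$ is isolated. Define
$$\sigma_i=\inf_{r\ge2g_i}\frac r{\mu_x(x_i,r)},\qquad V_i=\sum_jW_{ij}\big(x_j-(Wx)_i\big)^2.$$
Since $W$ is doubly stochastic, $\sum_iV_i=\|x\|^2-\|Wx\|^2$. Let $i'$ be a neighbor attaining $g_i$. Keeping only the terms $j=i,i'$ and using $W_{ii}\ge W_{ii'}$ gives
$$g_i^2\le2\big(1+\max\{d_i,d_{i'}\}\big)V_i.\tag{5}$$

**Lemma 4** *We have $\sum_ig_i\sigma_i\le72\,(\|x\|^2-\|Wx\|^2)$.*

**Proof.** Only nodes with $g_i>0$ contribute, and these have $\sigma_i>0$. For such a node, let $p$ be one of $i,i'$ with the larger degree, and put $m_i=1+d_p$. Call $i$ *good* if $\sigma_i\le18g_i/m_i$, and *bad* otherwise. By (5), a good node satisfies $g_i\sigma_i\le36V_i$.

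Let $i$ be bad, and consider the $m_i$ nodes consisting of $p$ and its neighbors. Those with $|x_j-x_p|<g_i$ have values within $2g_i$ of $x_i$, so their number is at most $2g_i/\sigma_i<m_i/9$. The others form a set $F_i$ of neighbors of $p$, with $|F_i|\ge8m_i/9$.

For $j\in F_i$ we have $g_j\ge|x_j-x_p|\ge g_i$, and hence $|x_i-x_j|\le2g_j$. Every $r\ge2g_j$ then satisfies $\mu_x(x_j,r)\le\mu_x(x_i,2r)\le2r/\sigma_i$. This shows that $\sigma_i\le2\sigma_j$. Therefore
$$g_i\sigma_i\le\frac{m_i\sigma_i^2}{18}\le\frac{|F_i|\sigma_i^2}{16}\le\frac14\sum_{j\in F_i}\sigma_j^2.$$
Since $j\in F_i$ forces $|x_i-x_j|\le2g_j$, a node $j$ belongs to at most $\mu_x(x_j,2g_j)\le2g_j/\sigma_j$ of the sets $F_i$. Summing over good and bad nodes gives
$$\sum_ig_i\sigma_i\le36\sum_iV_i+\frac12\sum_jg_j\sigma_j,$$
which proves the lemma. ∎

Now consider one round, and relabel its times as $0\le t<T$. Let $\mathcal G$ be its union graph, and write $\nu=\nu_{\mathcal G}$ and $\mu_t=\mu_{x(t)}$. Let $g_i(t)$ and $\sigma_i(t)$ be the quantities above at time $t$. Put
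$$D=\|x(0)\|^2-\|x(T)\|^2,\qquad Q(y)=\sum_i|x_i(0)-y|-\sum_i|x_i(T)-y|.$$
By convexity $Q\ge0$. Since the sum of the values is preserved, $Q(y)=0$ for large $|y|$. The identity $\int_{-R}^R|u-y|\,dy=R^2+u^2$, valid for $|u|\le R$, then gives
$$\int_{\mathbf R}Q(y)\,dy=D.\tag{6}$$

Call $i$ a *$\theta$-visitor* of $y$ if $|x_i(t)-y|\le\theta$ for some $0\le t\le T$.

**Lemma 5** *Let $y\in\mathbf R$ and $s,\theta>0$, with $\theta^2\ge sQ(y)$.*

*(a) If $r\ge\theta$ and $\mu_0(y,\rho)\le\rho/s$ for $0<\rho\le2r$, then $\mu_t(y,r)\le3r/s$ for $0\le t\le T$.*

*(b) If $\mu_0(y,\rho)\le\rho/s$ for $0<\rho\le4\theta$, then $y$ has at most $72\theta^2/s^2$ $\theta$-visitors.*

**Proof.** Put $z_i(t)=|x_i(t)-y|$ and $e(t)=W(t)z(t)-z(t+1)$. Then $e(t)\ge0$ and $\sum_{t<T}\mathbf 1^Te(t)=Q(y)$. By convexity, the vectors $w(t)=(2r\mathbf 1-z(t))_+$ satisfy
$$w(t+1)\le W(t)w(t)+e(t).$$
Under the hypothesis of (a), $\mathbf 1^Tw(0)=\int_0^{2r}\mu_0(y,\rho)\,d\rho\le2r^2/s$. Hence
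$$r\mu_t(y,r)\le\mathbf 1^Tw(t)\le\mathbf 1^Tw(0)+Q(y)\le3r^2/s.$$

For (b), take $r=\theta$ in the definition of $w$. By (a) with radius $2\theta$, each $w(t)$ has at most $K=6\theta/s$ nonzero entries. Lemma 2 gives
$$\sum_i\max_tw_i(t)\le(24\theta/s)(3\theta^2/s).$$
Each $\theta$-visitor contributes at least $\theta$ to the left side. ∎

We now prove Theorem 1. Let $S_y=\{i:x_i(0)>y\}$. For $0\le t<T$, set $\chi_i(t,y)=1$ if $|x_i(t)-y|\le g_i(t)$, and $\chi_i(t,y)=0$ otherwise. Let $C_y$ be the set of nodes with $\chi_i(t,y)=1$ for some $t$.

At each step, a node outside $C_y$ and all its current neighbors lie strictly on the same side of $y$. Such a node never changes side. So every edge of $\mathcal G$ between $S_y$ and its complement has an endpoint in $C_y$, and
$$\nu(S_y)\le|C_y|.\tag{7}$$

Fix $y$ different from all $x_i(0)$. Put $s=s_{x(0)}(y)$, and take $\theta>0$ with $\theta^2\ge sQ(y)$. Since $\mu_0(y,\rho)\le\rho/s$ for all $\rho>0$, both parts of Lemma 5 apply.

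Suppose $i\in C_y$ is not a $\theta$-visitor. Then $\theta<|x_i(t)-y|\le g_i(t)$ at some time $t$. For $r\ge2g_i(t)$, Lemma 5(a) gives
$$\mu_t(x_i(t),r)\le\mu_t(y,3r/2)\le9r/(2s),$$
and so $s\le\frac92\sigma_i(t)$. Count the visitors by Lemma 5(b), apply (7), and let $\theta^2$ decrease to $sQ(y)$. The result is
$$\nu(S_y)\,s_{x(0)}(y)\le72\,Q(y)+\frac92\sum_{t<T}\sum_i\sigma_i(t)\chi_i(t,y).$$
We have $\int\chi_i(t,y)\,dy=2g_i(t)$. Integrating over $y$, and using (6) and Lemma 4, yields
$$\int_{\mathbf R}\nu(S_y)\,s_{x(0)}(y)\,dy\le72D+9\cdot72D=720D.\tag{8}$$

Let $c$ be a median of the values $x_i(0)$. For all but finitely many $y$, the nodes $i$ for which $y$ lies between $c$ and $x_i(0)$ form either $S_y$ or its complement. There are at most $n/2$ of them, so $\nu(S_y)$ is at least $h(\mathcal G)$ times their number. By (8) and Lemma 3,
$$720D\ge h(\mathcal G)\sum_i\Big|\int_c^{x_i(0)}s_{x(0)}(y)\,dy\Big|\ge\frac{h(\mathcal G)}{8n}\sum_i(x_i(0)-c)^2\ge\frac{h(\mathcal G)}{8n}\|x(0)-\bar x\mathbf 1\|^2.$$
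Because the mean is preserved, $D$ equals the decrease of $\|x(t)-\bar x\mathbf 1\|^2$ over the round. This quantity never increases, so applying the bound to each round gives (4). ∎

### 3.3 On rates independent of the network size

In sensor fusion [14], suppose the $x_i(0)$ are uncorrelated measurements with a common mean and unit variance, and the graph sequence is fixed in advance. The variance of $x_i(t)$ is then the squared norm of row $i$ of $\Phi(t)$, while exact averaging gives $1/n$. The next theorem bounds this variance independently of $n$ until it is within a factor 8 of that value.

**Theorem 2** *Let $\Delta\ge1$, $\kappa>0$ and $0\le\beta\le1$. Suppose that $d_i(t)\le\Delta$ for all $i,t$, and that $\nu_{\mathcal G_l}(S)\ge\kappa|S|^\beta$ for all $l$ and all $S$ with $0<|S|\le n/2$. Then for $k\ge1$, every row and every column $v$ of $\Phi(t_k)$ satisfies*
$$\|v\|^2\le\max\Big\{\frac8n,\ \Big(\frac{80000\,\Delta}{\kappa k}\Big)^{1/(2-\beta)}\Big\}.$$

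The degrees of the unions are not restricted. The bound on $d_i(t)$ cannot be dropped, since a leaf $i$ of a fixed star has $\Phi_{ii}(t)\ge(1-1/n)^t$.

**Proof.** Transposing $\Phi(t_k)$ reverses the graph sequence and preserves the hypotheses, so it suffices to treat columns. Thus let $x(t)\ge0$ and $\mathbf 1^Tx(t)=1$. Consider one round in the notation of §3.2, and suppose $U=\|x(0)\|^2\ge8/n$.

We use the truncation familiar from Nash inequalities and spectral profiles [3]. Put $a=U/4$ and $N=|S_a|$. Then $1\le N\le4/U\le n/2$. Since $(u-a)_+^2\ge u^2-2au$ for $u\ge0$,
$$\sum_i(x_i(0)-a)_+^2\ge U/2.\tag{9}$$

Let $\xi$ consist of the $N$ values $x_i(0)>a$ together with $N$ copies of $a$. Fix $y>a$ outside this list, and put $s=s_\xi(y)$. Then $Ns\le y-a$, and $\mu_0(y,\rho)\le\rho/s$ for $0<\rho<y-a$. We claim that
$$\nu(S_y)\,s\le72\,Q(y)+10\sum_{t<T}\sum_ig_i(t)\chi_i(t,y).\tag{10}$$

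If $72Q(y)\ge Ns$, this follows from $\nu(S_y)\le N$. Otherwise put $\theta=\max\{\sqrt{sQ(y)},\,s/10\}$. Then $4\theta\le Ns/2<y-a$, so Lemma 5(b) applies. Its bound equals either $72Q(y)/s$ or $0.72$, and in the second case there are no $\theta$-visitors. Every other node of $C_y$ has $g_i(t)>\theta\ge s/10$ at a time when $\chi_i(t,y)=1$. With (7), this proves (10).

By (5), $\sum_{t,i}g_i(t)^2\le4\Delta D$. So the integral of the right side of (10) over $y>a$ is at most $(72+80\Delta)D\le152\Delta D$. On the left side, $\nu(S_y)\ge\kappa N^{\beta-1}|S_y|$. Put $\gamma=2-\beta\in[1,2]$. Lemma 3 and (9) give
$$152\Delta D\ge\kappa N^{\beta-1}\sum_{i\in S_a}\int_a^{x_i(0)}s_\xi(y)\,dy\ge\frac{\kappa U}{32N^\gamma}\ge\frac{\kappa U^{1+\gamma}}{512}.$$

Return to the original time labels, and put $U_l=\|x(t_l)\|^2$ and $\delta=\kappa/(80000\Delta)$. We have shown that $U_{l+1}\le U_l(1-\delta U_l^\gamma)$ whenever $U_l\ge8/n$. This implies $U_{l+1}^{-\gamma}\ge U_l^{-\gamma}+\delta$. Since $U_l$ is nonincreasing, either $U_k<8/n$ or $U_k^{-\gamma}\ge\delta k$. ∎

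### 3.4 On sharpness

**Theorem 3**

*(a) Let $n\ge6$ be even, and let $m$ be an integer with $2\le m\le n/2$. There are a sequence of perfect matchings and a nonconstant $x(0)$ such that, with $t_k=km$, every round has $h(\mathcal G_l)\ge m/n$, and for all $k$,*
$$\|x(t_k)-\bar x\mathbf 1\|\ge e^{-40km/n^2}\|x(0)-\bar x\mathbf 1\|.$$

*(b) Every connected graph $\mathcal G$ on $\mathcal N$ with maximum degree $d$ is contained in a graph on $\mathcal N$ whose Metropolis matrix has second largest eigenvalue at least $1-4d\,h(\mathcal G)/n$.*

*(c) Let $0\le\beta\le1$ and $k\ge1$. For all sufficiently large even $n$, some graph sequence and choice of rounds satisfy the hypotheses of Theorem 2 with $\Delta=1$ and $\kappa=1/8$, while a column of $\Phi(t_k)$ has squared norm at least $k^{-1/(2-\beta)}/104$.*

Part (a) shows that the order $h/n$ in Theorem 1 is optimal throughout the range $2/n\le h\le1/2$, even when all edge weights equal $1/2$. Part (b) shows that it is optimal for each individual graph $\mathcal G$ of bounded degree, among sequences whose unions contain $\mathcal G$. Part (c) shows that the exponent in Theorem 2 is optimal.

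**Proof.** (a) Let $n=2p$, and label the nodes $a_i,b_i$ with $i$ taken modulo $p$. At time $t$, match $a_i$ with $b_{i+t}$.

We first show that the union of $m$ consecutive matchings is $(m-1)$-vertex-connected. After relabeling, $a_i$ is adjacent to $b_i,\dots,b_{i+m-1}$. Delete at most $m-2$ nodes, and let $a_i,a_{i+r}$ be cyclically consecutive surviving $a$-nodes. They share the $m-r$ neighbors $b_{i+r},\dots,b_{i+m-1}$. At most $m-2-(r-1)$ of these were deleted, so one survives. Every surviving $b$-node also retains a neighbor, so the remaining graph is connected. By (3), $h(\mathcal G_l)\ge(m-1)/p\ge m/n$.

Suppose that at time $t$ the nodes $a_i$ and $b_{i+t-1}$ both hold the value $f_t(i)$, for every $i$. Then the same is true at time $t+1$, with
$$f_{t+1}(i)=\tfrac12\big(f_t(i)+f_t(i+1)\big).\tag{11}$$
Take $f_0(i)=\cos(2\pi i/p)$. Then $f_t(i)=\cos^t(\pi/p)\cos((2i+t)\pi/p)$, so $\bar x=0$ and $\|x(t)\|=\cos^t(\pi/p)\|x(0)\|$. The claim follows from $\cos u\ge e^{-u^2}$ on $[0,\pi/3]$ and $4\pi^2<40$.

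(b) Let $S$ attain $h(\mathcal G)$, and add all edges between nodes outside $S$. By König's theorem, at most $d\,\nu_{\mathcal G}(S)$ edges leave $S$. Each of them now has weight at most $2/n$. The vector $z=\mathbf 1_S-(|S|/n)\mathbf 1$ is orthogonal to $\mathbf 1$, and it satisfies
$$\|z\|^2\ge|S|/2,\qquad z^T(I-W)z\le2d\,\nu_{\mathcal G}(S)/n.$$
The Rayleigh quotient of $z$ gives the claim.

(c) Put $\gamma=2-\beta$, $N=\lceil(12k)^{1/\gamma}\rceil$ and $m=\lceil N^\beta\rceil+1$. Then $N\le13k^{1/\gamma}$ and $m/N^2\le3N^{-\gamma}\le1/(4k)$. Use the nodes of (a) with $p>2N$. Let $x$ be the vector corresponding to $f_0(i)=(N-|i|)_+$, where $|i|$ is the cyclic distance from $0$. It has fewer than $4N$ nonzero entries, with $\mathbf 1^Tx=2N^2$ and $\|x\|^2\ge N^3$.

Activate, one at a time, all edges between nodes where $x$ vanishes. Then apply the first $m$ matchings of (a). Let $A$ be the product of the resulting Metropolis matrices.

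The single edges leave $x$ unchanged. Each matching lowers the squared norm by $\frac12\sum_i(f_t(i+1)-f_t(i))^2$. This quantity starts at $N$, and it does not increase, because the differences also obey (11). Hence
$$\|Ax\|^2\ge\|x\|^2-mN\ge\big(1-1/(4k)\big)\|x\|^2.$$

Let each round consist of these graphs followed by the same graphs in reverse order, so that $\Phi(t_k)=(A^TA)^k$. Jensen's inequality, applied to the spectral decomposition of $A^TA$, gives
$$\|\Phi(t_k)x\|^2\ge\big(1-1/(4k)\big)^{2k}\|x\|^2\ge N^3/2.$$
Since $x\ge0$ and $\mathbf 1^Tx=2N^2$, some column of $\Phi(t_k)$ has squared norm at least $1/(8N)\ge k^{-1/\gamma}/104$.

It remains to check the expansion. Let $0<|S|\le n/2$. If $|S|\le8N$, then (3) gives $\nu(S)\ge\min\{N^\beta,|S|\}\ge|S|^\beta/8$. Otherwise, both $S$ and its complement contain at least $|S|/2$ nodes where $x$ vanishes. These nodes form a clique in the union, so $\nu(S)\ge|S|/2$. ∎

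## 4 Concluding remarks

Apart from admissibility, the exact form of the weights enters Theorems 1 and 2 only through (5). Both therefore hold for any admissible matrices, supported on the active edges and the diagonal, whose edge weights are at least $\alpha$ times those in (2), where $0<\alpha\le1$. The constants $5760$ and $80000$ are then divided by $\alpha$. This covers the lazy Metropolis weights $1/(2\max\{d_i,d_j\})$, with $\alpha=1/2$.

We have not optimized the constants, and the gain over earlier bounds is in the order of growth. The lower bound in Theorem 3(b) uses edges outside $\mathcal G$. If only edges of a prescribed sparse graph may ever be active, the worst-case rate for that graph may be better than (4), and we have not determined it.
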